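# A SHORT PROOF OF THE ERROR BOUND FOR THE DEFLATED BLOCK CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** J. Chen bounded the error of the deflated block conjugate gradient algorithm, with $t$ deflation vectors and $s$ right-hand sides, by a constant times a polynomial minimax that omits the $t+s-1$ smallest eigenvalues of the deflated and preconditioned matrix. We give a short, self-contained proof of this inequality with the original constant, whenever that constant is defined. Exact arithmetic and the absence of breakdown are assumed. The original constant is stated to be independent of the iteration number, but in fact varies with it. Under a nonsingularity condition already implicit in the original statement, we also obtain an explicit constant that does not vary. It is valid at every step except possibly one, and an example shows that the exception cannot be removed.

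**Key words.** Block conjugate gradient, deflation, error bound, minimax polynomial

**AMS subject classifications.** 65F10

**1. Introduction.** Block iteration and deflation are two ways to keep small eigenvalues from slowing the preconditioned conjugate gradient (PCG) algorithm. The block algorithm is due to O'Leary [7], who showed that with block size $s$ the rate of convergence can be bounded without reference to the $s-1$ smallest eigenvalues. Deflation [6, 9] solves the system exactly on a subspace of dimension $t$ and iterates on a complement. J. Chen [1] combined the two techniques. His main result [1, Theorem 3.2] bounds the error of the $i$th system after $j$ steps:

$$\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A\le c\,\epsilon_j\,\|\mathbf x_0^{(i)}-\mathbf x_*^{(i)}\|_A,\qquad \epsilon_j:=\min_{\deg p\le j,\ p(0)=1}\ \max_{t+s\le l\le n}|p(\lambda_l)|.\tag{1.1}$$

Here the $\lambda_l$ are the eigenvalues of the deflated and preconditioned matrix in nondecreasing order, and $c=\sqrt{1+a^2}$ for a matrix norm $a$ recalled in §3.

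Later work includes a projected variant of the algorithm [13], a posteriori bounds for block CG in terms of Ritz values [11], and a comparison of block CG with a preconditioned iteration that lags a few steps behind it [2]. We know of no earlier simplification of the proof of (1.1). That proof builds a family of $s$ polynomials, derives a $3\times3$ block formula for the residual, and determines the block structure of an inverse matrix. It then bounds an auxiliary matrix through its top eigenvector and a scalar maximization.

In this paper these steps are replaced by one elimination and the Cauchy–Schwarz inequality. A single factorization removes the deflation, the preconditioner, and the weighted norm (§2). We then cancel $s-1$ entries of the initial error and apply one scalar polynomial to what remains (§3.1). The proof cites no other result. Like the original, it assumes exact arithmetic, no breakdown, and the existence of the inverses that define $a$.

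The underlying ideas have precedents. Viewing deflated CG as ordinary CG on a smaller space is standard; see [5, 9]. The minimization property that we reprove is that of [7] and [1]. Cancelling eigencomponents before applying a polynomial goes back to the block Lanczos analyses of Underwood [12] and Saad [8]. For the original constant, our trial vector is Chen's, written in a factored form whose norm can be read off.

One clause of the original theorem needs correction: its $a$ depends on the polynomial $p$, and hence on $j$. A second trial vector, covered by the same proof, avoids this dependence. It leads to (1.1) with an explicit constant independent of $j$, apart from at most one step (§3.2). In §4 we show that at this step (1.1) can fail for every finite $c$.

**2. The algorithm.** Let $A,M\in\mathbb R^{n\times n}$ be symmetric positive definite, let $W\in\mathbb R^{n\times t}$ have full column rank, and let $B\in\mathbb R^{n\times s}$, where $t+s\le n$. Put $X_*=A^{-1}B$. The $i$th column of a block $X$ is $\mathbf x^{(i)}$, and $\|\cdot\|$ is the 2-norm. A block lies in a subspace, or is orthogonal to it, if all its columns do so.

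**2.1. Deflated block PCG.** Define

$$\Pi=I-W(W^TAW)^{-1}W^TA,\qquad C=A\Pi=\Pi^TA\Pi .$$

Algorithm 1 of [1] starts from an $X_0$ with $W^T(B-AX_0)=0$. Write $R_j=B-AX_j$ and $\rho_j=R_j^TMR_j$. The iteration is

$$P_0=\Pi MR_0\gamma_0,\qquad X_{j+1}=X_j+P_j\alpha_j,\qquad P_{j+1}=(\Pi MR_{j+1}+P_j\beta_j)\gamma_{j+1},\tag{2.1}$$

where the $\gamma_j$ are arbitrary nonsingular $s\times s$ matrices and

$$\alpha_j=(P_j^TAP_j)^{-1}\gamma_j^T\rho_j,\qquad \beta_j=\gamma_j^{-1}\rho_j^{-1}\rho_{j+1}.$$

Every statement about step $j$ assumes that this step is reached without breakdown, that is, $P_l^TAP_l$ and $\rho_l$ are nonsingular for $l<j$.

The matrix $C$ is positive semidefinite with null space $\operatorname{range}(W)$. Hence $M^{1/2}CM^{1/2}$ has $t$ zero eigenvalues, followed by $0<\lambda_{t+1}\le\dots\le\lambda_n$. Write it as $U\Lambda U^T$, with $\Lambda=\operatorname{diag}(\lambda_{t+1},\dots,\lambda_n)$ and $U^TU=I$. Then $L:=\Lambda^{1/2}U^TM^{-1/2}$ satisfies

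$$L^TL=C,\qquad LML^T=\Lambda,\qquad L\Pi=L .$$

Set $Y_j=L(X_*-X_j)$ and $S_j=LP_j$. The blocks $X_*-X_0$ and $\Pi$ lie in the null space of $W^TA$, so by (2.1) every $P_j$ and $X_*-X_j$ does too. On this space $A$ agrees with $L^TL$. Therefore

$$\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A=\|\mathbf y_j^{(i)}\|,\qquad R_j=L^TY_j,\qquad \rho_j=Y_j^T\Lambda Y_j,\qquad P_j^TAP_j=S_j^TS_j,\tag{2.2}$$

and applying $L$ to (2.1) gives

$$S_0=\Lambda Y_0\gamma_0,\qquad Y_{j+1}=Y_j-S_j\alpha_j,\qquad S_{j+1}=(\Lambda Y_{j+1}+S_j\beta_j)\gamma_{j+1}.\tag{2.3}$$

**2.2. Minimization property.** Let $\mathcal K_j=\operatorname{range}[\Lambda Y_0,\dots,\Lambda^jY_0]$. We include the usual CG induction to keep the argument self-contained.

**LEMMA 2.1.** *We have $\|\mathbf y_j^{(i)}\|\le\|\mathbf y\|$ for every $\mathbf y\in\mathbf y_0^{(i)}+\mathcal K_j$.*

*Proof.* Let $\mathcal S_l=\operatorname{range}[S_0,\dots,S_{l-1}]$. By (2.3), $\Lambda Y_l$ lies in $\mathcal S_{l+1}$, and $\Lambda S_l=(\Lambda Y_l-\Lambda Y_{l+1})\alpha_l^{-1}$. Thus $\Lambda\mathcal S_l\subset\mathcal S_{l+1}$ and $\mathcal K_j\subset\mathcal S_j$. Since $Y_j-Y_0$ lies in $\mathcal S_j$, it suffices to prove $Y_j\perp\mathcal S_j$.

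We show by induction that $Y_l,S_l\perp\mathcal S_l$, which is trivial for $l=0$. If it holds for $l$, then $S_l^TY_l=\gamma_l^T\rho_l=S_l^TS_l\alpha_l$, and so $Y_{l+1}\perp\mathcal S_{l+1}$. Consequently $\Lambda Y_{l+1}$ is orthogonal to $\mathcal S_l$ and to $Y_l$. The first fact gives $S_{l+1}\perp\mathcal S_l$. The second gives $S_{l+1}\perp S_l$, because

$$\alpha_l^TS_l^TS_{l+1}\gamma_{l+1}^{-1}=(Y_l-Y_{l+1})^T\Lambda Y_{l+1}+\rho_l\gamma_l\beta_l=-\rho_{l+1}+\rho_{l+1}=0.\qquad\square$$

**3. Convergence.** Fix $i$. Let $\mathbf f=\mathbf y_0^{(i)}$, and let $G$ consist of the other $s-1$ columns of $Y_0$. For $\mathbf f$, $G$, and the blocks $F$ and $H$ below, subscript 1 denotes the first $s-1$ rows and subscript 2 the remaining rows. Accordingly,

$$\Lambda_1=\operatorname{diag}(\lambda_{t+1},\dots,\lambda_{t+s-1}),\qquad \Lambda_2=\operatorname{diag}(\lambda_{t+s},\dots,\lambda_n).$$

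For a polynomial $p$, the matrices $F_1$ and $F_2$ defined in [1, (3.8)] are the two parts of

$$F=(I-p(\Lambda)^{-1})\,\Lambda U^TM^{-1/2}\,[\mathbf x_0^{(k)}-\mathbf x_*^{(k)}]_{k\ne i}=\Lambda^{1/2}(p(\Lambda)^{-1}-I)\,G .\tag{3.1}$$

In particular, $F_1$ can be nonsingular only if $G_1$ is. When $s=1$, the blocks $F$ and $G$ are empty and $a=0$ below.

**3.1. The main theorem.** Case (a) of the following result, with $p$ attaining $\epsilon_j$, is the inequality of [1, Theorem 3.2] with exactly its constant. Case (b) gives up one degree in exchange for a constant that involves neither $p$ nor $j$.

**THEOREM 3.1.** *Let $p$ be a real polynomial with $p(0)=1$. The bound*

$$\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A\le\sqrt{1+a^2}\,\max_{t+s\le l\le n}|p(\lambda_l)|\;\|\mathbf x_0^{(i)}-\mathbf x_*^{(i)}\|_A$$

*holds in each of the following cases:*

(a) *$\deg p\le j$, the matrices $p(\Lambda)$ and $F_1$ are nonsingular, and $a=\|\Lambda_2^{-1/2}F_2F_1^{-1}\Lambda_1^{1/2}\|$;*

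(b) *$\deg p\le j-1$, the matrix $G_1$ is nonsingular, and $a=a_0:=\|\Lambda_2G_2G_1^{-1}\Lambda_1^{-1}\|$.*

*Proof.* Take $H=\Lambda^{-1/2}F$ in case (a) and $H=\Lambda G$ in case (b), so that $a=\|H_2H_1^{-1}\|$. The block $p(\Lambda)H$ equals $(I-p(\Lambda))G$ or $\Lambda p(\Lambda)G$, respectively, and so lies in $\mathcal K_j$. Hence the vector

$$\mathbf v=\mathbf f-HH_1^{-1}\mathbf f_1=\begin{bmatrix}\mathbf 0\\ \mathbf f_2-H_2H_1^{-1}\mathbf f_1\end{bmatrix}$$

satisfies $p(\Lambda)\mathbf v\in\mathbf f+\mathcal K_j$. By Lemma 2.1 and the Cauchy–Schwarz inequality,

$$\|\mathbf y_j^{(i)}\|\le\|p(\Lambda)\mathbf v\|\le\|p(\Lambda_2)\|\,\big(\|\mathbf f_2\|+a\|\mathbf f_1\|\big)\le\|p(\Lambda_2)\|\sqrt{1+a^2}\,\|\mathbf f\| .$$

By (2.2), this is the asserted bound. $\square$

The proof of the original inequality is now complete. The rest of the paper concerns the dependence of its constant on $j$.

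**3.2. Constants independent of the step.** Case (b) immediately gives the rate of [1, Corollary 3.3] with a fixed constant. For $t=0$ this is O'Leary's rate [7, Theorem 5].

**COROLLARY 3.2.** *Suppose that $G_1$ is nonsingular and $\kappa=\lambda_n/\lambda_{t+s}>1$. Put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then*

$$\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A\le 2c\,\theta^{j}\,\|\mathbf x_0^{(i)}-\mathbf x_*^{(i)}\|_A,\qquad c=\theta^{-1}\sqrt{1+a_0^2}.$$

*Proof.* The case $j=0$ is trivial. For $j\ge1$, the Chebyshev polynomial of degree $j-1$ for $[\lambda_{t+s},\lambda_n]$, scaled to equal 1 at the origin, has modulus at most $2\theta^{j-1}$ on that interval [10, §6.11]. Use it in Theorem 3.1(b). $\square$

To recover the lost degree in (1.1) itself, we compare $\epsilon_{j-1}$ with $\epsilon_j$. Let $\Sigma$ be the set of distinct values among $\lambda_{t+s},\dots,\lambda_n$, let $m=|\Sigma|$, and put

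$$\Gamma=\max_{\lambda,\nu\in\Sigma,\ \lambda\ne\nu}\frac{\lambda+\nu}{|\lambda-\nu|},$$

with $\Gamma=1$ if $m=1$. We use Helly's theorem [4]: a finite family of more than $d$ convex sets in a real affine space of dimension $d$ has a common point if every $d+1$ of them do. Here it expresses the known fact that the discrete minimax of degree $d$ is determined by $d+1$ points; cf. [3].

**COROLLARY 3.3.** *Suppose that $G_1$ is nonsingular. Then (1.1) holds with*

$$c=\Gamma\sqrt{1+a_0^2}$$

*at every step $j\ne m$. If $ms\ge n-t$, and in particular if $\lambda_{t+s},\dots,\lambda_n$ are distinct, it holds at every step.*

*Proof.* The case $j=0$ is trivial. For any other $j\neq m$, by Theorem 3.1(b) it suffices to show $\epsilon_{j-1}\le\Gamma\epsilon_j$. If $j>m$, then $\epsilon_{j-1}=0$. If $j<m$, let $p$ attain $\epsilon_j$, and for $\nu\in\Sigma$ set

$$q_\nu(\lambda)=\frac{\nu\,p(\lambda)-\lambda\,p(\nu)}{\nu-\lambda}.$$

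This polynomial belongs to the $(j-1)$-dimensional affine space $\{q:\deg q\le j-1,\ q(0)=1\}$. It satisfies the convex constraint $|q(\lambda)|\le\Gamma\epsilon_j$ for each $\lambda\in\Sigma\setminus\{\nu\}$. Any $j$ of the $m$ constraints omit some $\nu$ and thus have a common solution. By Helly's theorem all $m$ do, so $\epsilon_{j-1}\le\Gamma\epsilon_j$.

If step $m$ is reached, the proof of Lemma 2.1 shows that $Y_m$ is orthogonal to the $ms$-dimensional subspace $\mathcal S_m$ of $\mathbb R^{n-t}$. Thus $ms\ge n-t$ forces $Y_m=0$. For distinct eigenvalues, $ms\ge m+s-1=n-t$. $\square$

**4. Examples.** Both examples have $s=2$, $i=1$, $M=I$, $X_0=0$, and $t=0$. They extend to any $t$ by appending an identity block to $A$ and zero rows to $B$, and letting $W$ consist of the new coordinate vectors.

**4.1. The original constant varies with the step.** Let $A=\Lambda=\operatorname{diag}(1,2,3,6)$ and $B=\Lambda^{1/2}[\mathbf f,G]$, with $\mathbf f=(1,1,0,0)^T$ and $G=(1,1,1,1)^T$. By equioscillation, the minimax polynomials on $\Sigma=\{2,3,6\}$ for $j=1$ and $j=2$ are

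$$1-\lambda/4\qquad\text{and}\qquad(2\lambda^2-16\lambda+27)/27 .$$

From (3.1), $\Lambda^{-1/2}F$ equals $(1/3,1,3,-3)^T$ and $(14/13,8,-10,8)^T$, respectively. Hence $a^2=171$ at the first step and $a^2=9633/49$ at the second.

This dependence affects the rate. For any problem with $s=2$, formula (3.1) gives

$$a\,\|p(\Lambda_2)\|\ge\frac{\|(I-p(\Lambda_2))G_2\|}{|G_1|}\left|\frac{p(\lambda_{t+1})}{1-p(\lambda_{t+1})}\right| .$$

Unless $G_2=0$, the bound in case (a) can therefore tend to zero only if $p(\lambda_{t+1})$ does. Case (b) places no such requirement on $p$.

**4.2. The exceptional step and the factor $\Gamma$.** For $0\le\delta<1$, let

$$A=\operatorname{diag}(1,\,2-\delta,\,2+\delta),\qquad B=\begin{bmatrix}1&1\\1&0\\0&1\end{bmatrix}.$$

With $U=I$, we have $G_1=1$ and $a_0=\sqrt{2+\delta}$. The iterate $\mathbf x_1^{(1)}$ lies in $\operatorname{range}(B)$, the plane orthogonal to $(1,-1,-1)^T$, whereas $\mathbf x_*^{(1)}=(1,\,1/(2-\delta),\,0)^T$. The error after one step is thus bounded away from zero for $0\le\delta\le1/2$.

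For $\delta=0$ we have $m=1$ and $\epsilon_1=0$, so no finite $c$ satisfies (1.1) at $j=m$. The original constant is undefined here, because the minimax polynomial vanishes at an eigenvalue. The same example shows that Corollary 3.2 needs $\kappa>1$.

For $\delta>0$ we have $\epsilon_1=\delta/2=1/\Gamma$. Any constant in (1.1) must then grow at least in proportion to $\Gamma$ as $\delta\to0$, although $a_0$ stays bounded.

**5. Conclusion.** After the deflated matrix is factored as $L^TL$, the inequality of [1] follows, whenever its constant is defined, from the minimization property, one elimination, and the Cauchy–Schwarz inequality. When $G_1$ is nonsingular, eliminating with the block $\Lambda G$ leads to an explicit constant independent of the iteration number. At most one step must be excluded from the minimax bound, and none when $\lambda_{t+s},\dots,\lambda_n$ are distinct.
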